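\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Low-rank Panel Quantile Regression: Inference without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop a distribution theory for panel quantile regressions with low-rank intercept and slope matrices when the data are dependent, in an unknown way, across both individuals and time. The estimators use the unsmoothed check loss, the whole sample and convex programs only. We prove a Bahadur representation in the form of a deterministic inequality, in which dependence enters only through the scores and the operator norms of centered indicator matrices. Summable cumulants up to order six then give the oracle expansion at all but a vanishing fraction of the cells. Summable cumulants of all orders give it uniformly over the cells, with normal limits and feasible standard errors. The spectral condition behind the first result is sharp, and no finite order suffices for the second: for every $k$ there are $k$-wise independent errors under which the estimator at a prescribed cell has a non-normal limit.
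\end{abstract}

\section{Introduction}

Quantile effects in a panel often differ between individuals and between periods. \citet{WSZ}, henceforth WSZ, allow for both by letting the intercept and each slope form a low-rank matrix, and they derive normal limits for the slope entries. Their procedure splits the individuals into three groups, which must be independent given the factors. Firms in one industry or neighboring countries are unlikely to meet this requirement. Least squares does not need it, since the theory of approximate factor models restricts only a few moments of the errors and the operator norm of the error matrix \citep{CR,Bai,MW}. With the check loss one must control an empirical process indexed by of order $N+T$ parameters, and the usual proofs do so through independence or exponential concentration. Two questions follow. Can the limit theory rest on moment and spectral conditions, as it does for least squares? And how much independence is needed for inference on the coefficient of a given individual in a given period?

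For the first question, we follow nuclear norm regularization (NNR) with a single linear quantile regression in all factors and loadings. Theorem \ref{T2} bounds, for every realization of the data, the mean absolute distance between the estimation error and the linear term of two oracle regressions. One oracle knows the factors and the other knows the loadings. The distance is negligible if cumulants of order at most six are summable. When individuals are independent, a condition on pairs of dates is enough. Neither case requires an exponential inequality or stationarity, and the first requires no ordering of the cells and no restriction on $N/T$.

For the second question, we add a fixed number of row- and column-wise quantile regressions. Theorem \ref{T3} shows that, if cumulants of every order are summable, the expansion holds at all cells simultaneously. This covers strongly mixing random fields, including the dependence assumed by WSZ. Theorem \ref{T4} shows that the gap between the two answers is real. For each $k$, the errors can be $k$-wise independent and the quantile scores i.i.d., while the estimator at a prescribed cell has a non-normal limit. Conditions of fixed order, which suffice for principal components, therefore justify this estimator at almost every cell but not at a given one.

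Our results cover the intercept as well as the slopes. They do not use sample splitting, strict exogeneity, a factor structure in the regressors or an assumed restricted strong convexity condition. We do require bounded regressors, whereas WSZ let the bound grow. Like them, we require pervasive factors.

The paper is related to three lines of work. First, quantile factor models were studied by \citet{AB} and \citet{CDG}; the latter assume independent errors and smooth the loss to obtain limit laws. \citet{CF} use smoothing and sample splitting. \citet{CGWW} treat the unsmoothed loss with additive two-way effects and independent cells. Closest in aim is \citet{Liu}, who defines an approximate quantile factor model, without regressors, through a Hoeffding inequality for the whole array, and derives limit laws under further mixing conditions. We know of no earlier distribution theory in this area that rests on moment conditions alone.

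Second, rates for NNR quantile regression are due to \citet{Feng} under independence and to \citet{BCPW} for independent $\beta$-mixing individuals, where blocking costs a power of $T$. Entrywise inference for low-rank least squares typically uses sample splitting \citep{CHLZ} or leave-one-out arguments \citep{CFMY,CKL}. Both devices compare parts of the sample that are independent or nearly so, and our assumptions supply no such parts.

Last, the proofs borrow from the study of pseudorandomness. \citet{HSS} bound squared errors through a spectral gap in deterministic matrix completion. Approximation by boundedly many rectangles goes back to \citet{FK}; here it plays the part that the convexity argument of \citet{Pol} and \citet{Kn} plays in fixed dimension. The contraction of the set of badly estimated rows follows the idea of expander decoding \citep{SS}, and the Taylor expansion of a band-limited indicator is borrowed from \citet{DKN}.

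Section 2 gives the model and the algorithm, Section 3 the asymptotic theory, and Section 4 the counterexamples. Section 5 concludes. The proofs are in the appendices.

\textit{Notation.} Let $n=N\wedge T$. The symbols $\A_i$, $\A_t$ and $\A$ denote sample averages over $i$, $t$ and $(i,t)$, and $\E$ denotes expectation. For an array $x$ of vectors indexed by $i$, $t$ or $(i,t)$, $|x|_q$ is the $q$-th root of the average of $\|x\|^q$, and $|x|_\infty=\max\|x\|$, where $\|\cdot\|$ is the Euclidean norm. For a pair of arrays we add the two norms. For an $N\times T$ matrix, $|\cdot|_{op}$ and $|\cdot|_*$ are the operator and nuclear norms divided by $\sqrt{NT}$. Thus
\begin{equation}\label{dual}
|\A A_{it}B_{it}|\le|A|_{op}|B|_*,\qquad |B|_*\le|x|_2|y|_2\quad\text{if }B_{it}=\langle x_i,y_t\rangle .
\end{equation}
For a tuple $\Delta=(\Delta_0,\dots,\Delta_p)$ of matrices, $\Delta_{it}\in\R^{p+1}$ collects the $(i,t)$ entries and $|\Delta|_*=\sum_j|\Delta_j|_*$. The standard basis of $\R^{p+1}$ is $e_0,\dots,e_p$, and $\D=\{2^m:m\in\mathbb Z\}$. Positive constants $c,C$ do not depend on $N$, $T$ or the cell. Limits are taken as $n\to\infty$, and w.p.a.1 means with probability approaching one.

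\section{Model and Estimation}

\subsection{Model}

Fix $\tau\in(0,1)$ and $p\ge0$. For $i\le N$ and $t\le T$, let
\begin{equation}\label{model}
Y_{it}=X_{it}'\Theta^0_{it}+\epsilon_{it},\qquad \E\zeta_{it}=0,\qquad \zeta_{it}:=X_{it}(\tau-\one\{\epsilon_{it}\le0\}),
\end{equation}
where $X_{it}=(1,X_{1,it},\dots,X_{p,it})'$. We condition on all common factors, so the matrices $\Theta_j^0$ are nonrandom. The moment condition holds if the $\tau$-quantile of $\epsilon_{it}$ given $X_{it}$ is zero. It involves only the regressors of the same cell, so feedback from outcomes to later regressors is allowed. Write $Z_{it}=(X_{it},\epsilon_{it})$.

Let $\Theta_j^0$ have rank $K_j\ge1$, and put $K=\sum_jK_j$. Write $\Theta_j^0=U_j^0V_j^{0\prime}$ with $V_j^{0\prime}V_j^0=TI$. The rows of $U_j^0$ and $V_j^0$ are $u_{i,j}^{0\prime}$ and $v_{t,j}^{0\prime}$, and stacking over $j$ gives $u_i^0,v_t^0\in\R^K$. The same convention applies to estimates. Let $\sU_i$ and $\sV_t$ be the $(p+1)\times K$ block diagonal matrices with blocks $u_{i,j}^{0\prime}$ and $v_{t,j}^{0\prime}$. Then $\Theta_{it}^0=\sV_tu_i^0=\sU_iv_t^0$.

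\subsection{Estimation Algorithm}

Let $\rho_\tau(x)=x(\tau-\one\{x\le0\})$ and $Q(\Theta)=\A\rho_\tau(Y_{it}-X_{it}'\Theta_{it})$. Choose a penalty $\nu$ and constants $M,M_1,M_2$. In each step any measurable minimizer may be used.

\begin{itemize}
\item[] \textbf{Step 1: Nuclear Norm Regularization.} Let $\tilde\Theta$ minimize $Q(\Theta)+\nu|\Theta|_*$ subject to $\max_j|\Theta_j|_\infty\le M$. Let $\tilde V_j$ be $\sqrt T$ times the leading $K_j$ right singular vectors of $\tilde\Theta_j$, and let $\tilde U_j=\tilde\Theta_j\tilde V_j/T$.

\item[] \textbf{Step 2: Joint Linear Quantile Regression.} Let $(\dot U,\dot V)$ minimize
\[
Q\big(\{U_j\tilde V_j'+\tilde U_jV_j'-\tilde U_j\tilde V_j'\}_{j=0}^p\big)
\quad\text{subject to}\quad \tilde V_j'V_j=TI,\quad \|u_i\|,\|v_t\|\le M_1 .
\]
Put $\dot\Theta_j=\dot U_j\dot V_j'$.

\item[] \textbf{Step 3: Row- and Column-Wise Quantile Regression.} Start from $V=\dot V$ and carry out $M_2$ rounds. In each round, minimize $Q(\{U_jV_j'\}_j)$ first over $\|u_i\|\le M_1$, separately for each $i$, and then over $\|v_t\|\le M_1$, separately for each $t$. Call the result $(\hat U,\hat V)$ and put $\hat\Theta_j=\hat U_j\hat V_j'$.
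\end{itemize}

Step 1 is the full-sample NNR estimator of WSZ with the bound on the entries made explicit, and Step 3 uses their row- and column-wise regressions. Step 2 takes the place of sample splitting and debiasing. It removes the shrinkage bias from the factors and the loadings at once.

\subsection{Rank Estimation}

Let $\hat K_j$ count the singular values of $\tilde\Theta_j/\sqrt{NT}$ that exceed $\sqrt\nu$. Under the conditions of Theorem \ref{T2}(ii), Theorem \ref{T1} and Weyl's inequality give $\hat K_j=K_j$ w.p.a.1. We therefore treat the ranks as known.

\section{Asymptotic Theory}

\subsection{First Stage Estimator}

\begin{ass}\label{A1}
(i) $|X_{j,it}|\le1$ and $\lambda_{\min}(\E X_{it}X_{it}')\ge c$.
(ii) Given $X_{it}$, $\epsilon_{it}$ has a density $f_{it}(\cdot|X_{it})$ that is bounded by $C$, is Lipschitz with constant $C$, and is at least $c$ at zero.
(iii) $\max_j|\Theta_j^0|_\infty\le M$.
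\end{ass}

\begin{ass}\label{A2}
There are $\beta\in(0,1)$ and $\gamma_n\ge n^{-1/2}$ with the following properties.
\begin{itemize}
\item[(i)] For all $s\in[1/n,1]$ and all Borel functions with $|g_{it}|\le1$ and $\E|g_{it}(Z_{it})|\le s$, the matrix $G$ with entries $g_{it}(Z_{it})-\E g_{it}(Z_{it})$ satisfies $\E|G|_{op}^2\le\gamma_n^2s^\beta$.
\item[(ii)] The covariance matrix of the vector stacking all $\zeta_{it}$ has eigenvalues at most $C$.
\item[(iii)] $\varrho_n:=\gamma_n^2n^{1-\beta/2}\to0$.
\end{itemize}
\end{ass}

Assumption \ref{A1} concerns one cell at a time. Assumption \ref{A2}(i) is the operator norm condition of least squares theory, applied to bounded functions of the data and with a gain for functions that are rarely large. Assumption \ref{A2}(ii) is the eigenvalue condition of \citet{CR}, applied to the scores.

To give primitive conditions, write $x$ for a cell $(i,t)$. We say that $\mathcal C(k,\beta)$ holds if
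\begin{equation}\label{cum}
\sum_{x_2,\dots,x_l}\big|\mathrm{cum}\big(g^{(1)}_{x_1}(Z_{x_1}),\dots,g^{(l)}_{x_l}(Z_{x_l})\big)\big|\le C_ls^\beta
\end{equation}
for $2\le l\le k$, all $s\in[1/n,1]$, all cells $x_1$, and all Borel functions bounded by one with $\E|g^{(1)}_{x_1}(Z_{x_1})|\le s$. If the cells are $k$-wise independent, meaning that any $k$ of them are independent, then $\mathcal C(k,\beta)$ holds for every $\beta\le1$. Let $\alpha(\cdot,\cdot)$ denote the strong mixing coefficient between two collections of variables.

\begin{proposition}\label{P1}
\begin{itemize}
\item[(i)] $\mathcal C(2k,\beta)$ implies Assumption \ref{A2}(i)--(ii) with $\gamma_n^2=Cn^{-1+1/k}$. In particular, $\mathcal C(6,\beta)$ with $\beta\in(2/3,1)$ implies Assumption \ref{A2}.
\item[(ii)] Suppose that individuals are independent and $\alpha(Z_{it},Z_{it'})\le C|t-t'|^{-1-\vartheta}$ for some $\vartheta>0$. Then Assumption \ref{A2}(i)--(ii) holds with $\gamma_n^2=Cn^{-1}\log T$ and $\beta=\vartheta/(2+2\vartheta)$.
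\item[(iii)] Suppose that the cells carry a metric, possibly taking the value $\infty$, whose balls of radius $r\ge1$ contain at most $Cr^C$ cells. Suppose also that, for all $l$ and $q$, two sets of at most $l$ cells at distance $r$ or more have mixing coefficient at most $C_{l,q}r^{-q}$. Then $\mathcal C(k,\beta)$ holds for all $k$ and all $\beta<1$.
\end{itemize}
\end{proposition}

Part (iii) contains the setting of WSZ: use the distance $|t-t'|$ within an individual and $\infty$ between individuals. The estimator does not use the metric.

Our bounds are stated in terms of the following matrices. For $z\in\R^{p+1}$, let $G^{jk}(z)$ have $(i,t)$ entry
\[
X_{j,it}X_{k,it}\big(\one\{\epsilon_{it}\le X_{it}'z\}-\one\{\epsilon_{it}\le0\}\big)
\]
minus its expectation. The same $z$ is used in every cell. For $\eta\in(0,1]$, let $\omega(s;\eta)$ be the maximum of $|G^{jk}(z)|_{op}$ over $0\le j,k\le p$ and $z\in\eta s\mathbb Z^{p+1}\cap[-s,s]^{p+1}$. Put $\omega(s)=\omega(s;1)$ and
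\[
\kappa=n^{-1/2}+\max_j|\zeta_j|_{op}+\sum_{s\in\D,\ n^{-1/2}\le s\le1}\omega(s),\qquad
\Omega(\eta)=\sum_{s\in\D,\ s\ge n^{-1/2}}\frac{\omega(s;\eta)^2}{s}.
\]

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, every realization with $\nu\ge2\kappa$ satisfies $|\tilde\Theta-\Theta^0|_2\le CK^{3/2}\nu$. If Assumption \ref{A2}(i) also holds, then $\kappa=O_p(\gamma_n)$.
\end{theorem}

\noindent\textbf{Remark 1.} The curvature that WSZ assume is proved in Lemma \ref{L1}. In the setting of Proposition \ref{P1}(ii) we obtain their rate, up to a factor that diverges as slowly as we please, under polynomial decay for pairs of dates. Their proof centers the loss given the past and then drops the linear term, which needs martingale difference scores. Ours does not.

\subsection{Second Stage Estimator}

\begin{ass}\label{A3}
$K$ is fixed, the nonzero singular values of each $\Theta_j^0/\sqrt{NT}$ are at least $c$, and $M_1\ge2+\max(|u^0|_\infty,|v^0|_\infty)$.
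\end{ass}

The last maximum is bounded, because $\|u_{i,j}^0\|\le M$ and $\|v_{t,j}^0\|\le M/c$. Steps 2 and 3 are equivariant under an orthogonal rotation of $(\tilde U_j,\tilde V_j)$. Throughout, we choose the rotation that makes $\tilde V_j'V_j^0$ symmetric and positive semidefinite.

Define $J_{it}=\E[f_{it}(0|X_{it})X_{it}X_{it}']$, $\Phi_i=\A_t\sV_t'J_{it}\sV_t$ and $\Psi_t=\A_i\sU_i'J_{it}\sU_i$. All three have eigenvalues in $[c,C]$. Let $L=(L^u,L^v)$ and $\cL$ be given by
\begin{equation}\label{oracle}
L_i^u=\Phi_i^{-1}\A_t\sV_t'\zeta_{it},\qquad L_t^v=\Psi_t^{-1}\A_i\sU_i'\zeta_{it},\qquad \cL_{it}=\sV_tL_i^u+\sU_iL_t^v .
\end{equation}
Here $L_i^u$ is the linear term of the quantile regression for individual $i$ with known factors, and $L_t^v$ is that for period $t$ with known loadings. We also need the following combination of averages of all $NT$ scores:
\[
R_L=\A_i\|\A_t\sV_t'J_{it}\sU_iL_t^v\|+\A_t\|\A_i\sU_i'J_{it}\sV_tL_i^u\|+\|\A_tv_t^0L_t^{v\prime}\| .
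\]

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A3} hold.
\begin{itemize}
\item[(i)] For every realization with $2\kappa\le\nu\le c$ and every $\eta\in(0,c]$,
\[
|\dot\Theta-\Theta^0-\cL|_1\le C\big\{\eta(|L|_1+n^{-1/2})+\eta^{-6K-1}\Omega(\eta)+R_L+\nu^2\big\}.
\]
The same bound holds for $|\dot u-u^0-L^u|_1+|\dot v-v^0-L^v|_1$.
\item[(ii)] If Assumption \ref{A2} holds, $\nu/\gamma_n\to\infty$ and $\sqrt n\nu^2\to0$, then both quantities are
\[
O_p\big(n^{-1/2}\varrho_n^{1/(6K+p+3)}+\nu^2\big)=o_p(n^{-1/2}).
\]
\item[(iii)] Under the conditions of (ii), there are nonrandom sets containing all but $o(NT)$ cells such that $\dot\Theta_{it}-\Theta_{it}^0=\cL_{it}+o_p(n^{-1/2})$ along every sequence of cells from these sets.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 2.} Part (i) assumes nothing about the joint law of different cells. By (iii), $\sqrt n(\dot\Theta_{it}-\Theta_{it}^0)$ inherits the limit law of $\sqrt n\cL_{it}$ at almost all cells. It is therefore asymptotically normal whenever the weighted sums of scores in \eqref{oracle} obey a joint central limit theorem, a condition of the kind assumed by \citet{Bai}. The penalty $\nu=n^{-1/4}/\log n$ always satisfies the requirements in (ii), so the strength of the dependence need not be known.

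\subsection{Third Stage Estimator}

\begin{ass}\label{A4}
$N/T$ and $T/N$ are bounded, and there is $\beta\in(0,1)$ such that $\mathcal C(k,\beta)$ holds for every $k$.
\end{ass}

The constants $C_l$ in \eqref{cum} may grow with $l$ at any speed.

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, $\nu=n^{-3/10}$ and $2M_2-1\ge4/\beta$.
\begin{itemize}
\item[(i)] $|\hat u-u^0-L^u|_\infty+|\hat v-v^0-L^v|_\infty+|\hat\Theta-\Theta^0-\cL|_\infty=o_p(n^{-1/2})$.
\item[(ii)] Let $\Xi_{j,it}=\mathrm{Var}(\cL_{j,it})$. For $j\in\{0,\dots,p\}$ and any sequence of cells with $\liminf n\Xi_{j,it}>0$,
\[
\Xi_{j,it}^{-1/2}(\hat\Theta_{j,it}-\Theta_{j,it}^0)\rightsquigarrow\mathcal N(0,1).
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 3.} Three rounds suffice in the setting of Proposition \ref{P1}(iii). The case $j=0$ is the intercept, for which WSZ leave the distribution theory open. The column term averages over all $N$ individuals, rather than over a third of them. No orthogonality between the error density and the regressors is imposed.

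To estimate the variance, write $\cL_{j,it}=\sum_xc_x'\zeta_x$, where $x$ runs over row $i$ and column $t$ and the weights $c_x$ are read off from \eqref{oracle}. Obtain $\hat c_x$ and $\hat\zeta_x$ by inserting $\hat u$, $\hat v$ and the residuals $\hat\epsilon_x$, with $J_x$ replaced by $(2h)^{-1}\one\{|\hat\epsilon_x|\le h\}X_xX_x'$ and $h=n^{-1/4}$. As in \citet{Con}, we need a nonrandom symmetric relation $x\sim y$ that marks the pairs that may be strongly correlated. Put $\hat\Xi_{j,it}=\sum_{x\sim y}\hat c_x'\hat\zeta_x\hat\zeta_y'\hat c_y$.

\begin{proposition}\label{P2}
Under the conditions of Theorem \ref{T3}, suppose that each cell is related to at most $n^{1/8}$ cells and that $\max_x\sum_{y\not\sim x}\|\E\zeta_x\zeta_y'\|\to0$. Then $n(\hat\Xi_{j,it}-\Xi_{j,it})=o_p(1)$ along every sequence of cells.
\end{proposition}

\section{Sharpness of the Dependence Conditions}

The limits of Theorems \ref{T2} and \ref{T3} appear in the simplest model. Let $N=T=n$, $p=0$, $\tau=1/2$ and $\Theta_{it}^0=u_i^0=v_t^0=1$, with $M\ge1$ and $M_1\ge3$. Let every $\epsilon_{it}$ have distribution function $F$, with a symmetric Lipschitz density equal to $1/2$ on $[-1/2,1/2]$. Then Assumptions \ref{A1} and \ref{A3} hold, and $L_i^u$ and $L_t^v$ are the row and column means of the signs of the errors. Only the joint law remains to be chosen.

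\begin{theorem}\label{T4}
In this model there are error arrays with i.i.d.\ signs that have the following properties.
\begin{itemize}
\item[(i)] Given $\beta\in(0,1)$, Assumption \ref{A2}(i)--(ii) holds with $\varrho_n$ bounded, but $\sqrt n|\dot\Theta-\Theta^0-\cL|_1$ does not tend to zero in probability for any $\nu$ with $\nu/\gamma_n\to\infty$ and $\sqrt n\nu^2\to0$.
\item[(ii)] Given $k\ge2$, the errors are $k$-wise independent and Assumption \ref{A2} holds, but for $\nu=n^{-3/10}$ and any fixed $M_2\ge4$, $\sqrt n(\hat\Theta_{11}-\Theta_{11}^0)$ converges to a non-normal law.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 4.} In both examples $\cL$ has exactly the law it has under independence, so no condition on the scores alone can replace ours. The mechanism in (ii) is specific to the unsmoothed loss. The curvature of the objective of row 1 comes from the roughly $\sqrt n$ errors of size $n^{-1/2}$. The estimation errors of the factors have the same size. These few errors can depend on the estimation errors through a function that is orthogonal to all polynomials of low degree, and moments of low order do not detect this.

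\section{Conclusion}

The oracle expansion for low-rank panel quantile regression does not require independent individuals. A spectral condition, implied by cumulant bounds of order six, gives it at almost every cell. Cumulant bounds of all orders give it at every cell, and no fixed order does. We have not treated unbounded regressors or weak factors. Gumbel limits for sup-type specification tests under this dependence would need a rate in Theorem \ref{T3}(i), which we do not obtain.

\appendix

\section{Proofs of the Main Results}

The proofs call on the lemmas in Appendix B. Define
\[
\cQ(\Delta)=Q(\Theta^0+\Delta)-Q(\Theta^0)+\A\zeta_{it}'\Delta_{it},\qquad
m_{it}(z)=\E X_{it}\big(\one\{\epsilon_{it}\le X_{it}'z\}-\one\{\epsilon_{it}\le0\}\big).
\]
Convexity gives $\cQ\ge0$. By Assumption \ref{A1}, $m_{it}$ is Lipschitz and $m_{it}(z)=J_{it}z+O(\|z\|^2)$. For a pair $\theta=(a,b)$ with $a_i,b_t\in\R^K$ and an array $W_{it}\in\R^{p+1}$, put
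\[
(\cT\theta)_{it}=\sV_ta_i+\sU_ib_t,\qquad \cT^*W=(\A_t\sV_t'W_{it},\ \A_i\sU_i'W_{it}),\qquad \Gamma(\theta)=\sum_j\|\A_tv_{t,j}^0b_{t,j}'\|.
\]
Let $H=\cT^*J\cT$, where $J$ acts cell by cell, and let $D\theta=(\Phi_ia_i,\Psi_tb_t)$. Then $\cL=\cT L$, $DL=\cT^*\zeta$ and $|(H-D)L|_1+\Gamma(L)\le CR_L$. The operator $\tilde\cT^*$ is $\cT^*$ with $(\tilde u,\tilde v)$ in place of $(u^0,v^0)$.

The grid in $\omega(s;\eta)$ has at most $(3/\eta)^{p+1}$ points, and the uncentered entries of $G^{jk}(z)$ have mean absolute value at most $Cs$. Hence Assumption \ref{A2}(i) gives
\begin{equation}\label{omega}
\E\,\omega(s;\eta)^2\le C\eta^{-p-1}\gamma_n^2(s\wedge1)^\beta\qquad(s\ge n^{-1/2}).
\end{equation}

\subsection{Proof of Proposition \ref{P1}}

(i) The trace of $(GG')^k$ is a sum of products $G_{x_1}\cdots G_{x_{2k}}$ in which consecutive cells alternately share a column and a row. Expand each expectation into cumulants, over partitions of $\{1,\dots,2k\}$. Singletons contribute zero, so a partition has $b\le k$ blocks. Take absolute values, and keep only the constraints that tie the first cell of each block, other than $x_1$, to its predecessor. That predecessor lies in a block that starts earlier, so we can sum out the blocks from last to first. In each block the cells after the first contribute $Cs^\beta$, by \eqref{cum}. The first cell has at most $N\vee T$ positions, or $NT$ if it is $x_1$. Since $(N\vee T)s^\beta\ge1$,
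\[
\E\,\mathrm{tr}(GG')^k\le Cn\{(N\vee T)s^\beta\}^k .
\]
Thus $\E|G|_{op}^{2k}\le Cn^{1-k}s^{\beta k}$, and Jensen's inequality gives Assumption \ref{A2}(i). The case $l=2$, $s=1$ of \eqref{cum} bounds the absolute row sums of the covariance matrix in Assumption \ref{A2}(ii).

(ii) Within a row, the covariances of the $G_{it}$ and those of the $G_{it}^2$ are at most $C\min(s,|t-t'|^{-1-\vartheta})$ in absolute value. The sum of this bound over $t'$ is at most $Cs^{2\beta}$. The case $s=1$ gives Assumption \ref{A2}(ii). For the rows $G_i\in\R^T$ we get $\|\E G_iG_i'\|_{op}\le Cs^{2\beta}$ and
\[
\E\max_i\|G_i\|^2\le Ts+\Big(\sum_i\mathrm{Var}\|G_i\|^2\Big)^{1/2}\le Ts+C\sqrt{NT}s^\beta .
\]
For independent positive semidefinite $T\times T$ matrices $S_i$, \citet{Tr} shows that
\[
\E\Big\|\sum_iS_i\Big\|_{op}\le2\Big\|\sum_i\E S_i\Big\|_{op}+C\log T\ \E\max_i\|S_i\|_{op}.
\]
Take $S_i=G_iG_i'$ and divide by $NT$.

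(iii) Let the gap $r$ of $(x_1,\dots,x_l)$ be the largest distance between the two parts of a split of the tuple into two nonempty groups. Write the cumulant as a polynomial in moments. Every term has a factor containing $g^{(1)}_{x_1}$, so the cumulant is $O(s)$. Factoring every moment across the widest split changes the polynomial by $O(r^{-q})$ and makes it vanish, so the cumulant is also $O(r^{-q})$. A tuple with gap at most $r\ge1$ lies within distance $lr$ of $x_1$, and there are at most $Cr^{Cl}$ such tuples. The sum in \eqref{cum} is therefore at most $Cs^\beta\sum_{r\in\D,r\ge1}r^{Cl-q(1-\beta)}$, and the series converges for large $q$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T1}}

Let $\Delta=\tilde\Theta-\Theta^0$. Let $\Delta_j^\perp$ be the projection of $\Delta_j$ onto the matrices whose row and column spaces are orthogonal to those of $\Theta_j^0$, and let $\Delta^\parallel=\Delta-\Delta^\perp$. Then $\Delta_j^\parallel$ has rank at most $2K_j$, so $|\Delta^\parallel|_*\le\sqrt{2K}|\Delta|_2$. Also $|\tilde\Theta|_*\ge|\Theta^0|_*+|\Delta^\perp|_*-|\Delta^\parallel|_*$. Optimality and $|\A\zeta_{it}'\Delta_{it}|\le\nu|\Delta|_*/2$ give
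\[
0\le\cQ(\Delta)\le\tfrac32\nu|\Delta^\parallel|_*-\tfrac12\nu|\Delta^\perp|_* .
\]
Hence $|\Delta|_*^2\le32K|\Delta|_2^2$ and $\cQ(\Delta)\le C\sqrt K\nu|\Delta|_2$. By Lemma \ref{L1} with $r=32K$, either $|\Delta|_2\le CK^{3/2}\kappa$ or $c|\Delta|_2^2/K\le C\sqrt K\nu|\Delta|_2$. Both imply the claim. Finally, Assumption \ref{A2}(i) and \eqref{omega} give $\E\kappa\le C\gamma_n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T2}}

\subsubsection*{Proof of Statement (i)}

Put $(\tilde a,\tilde b)=(\tilde u-u^0,\tilde v-v^0)$ and $\theta=(a,b)=(\dot u-u^0,\dot v-v^0)$. Let $\Theta^0+\Delta$ be the argument of $Q$ at the solution of Step 2. Then
\begin{equation}\label{Delta}
\Delta_{j,it}=a_{i,j}'\tilde v_{t,j}+\tilde u_{i,j}'b_{t,j}-\tilde a_{i,j}'\tilde b_{t,j}.
\end{equation}

\noindent\textbf{Step 1: Mean square bounds.} Theorem \ref{T1} and the inequalities of Weyl and Wedin show that the $K_j$-th singular value of $\tilde\Theta_j/\sqrt{NT}$ is bounded below and that $|\tilde b|_2\le C\nu$. Hence $|\tilde a|_2\le C\nu$. Because $\tilde\Theta$ has bounded entries, $\tilde u$ and $\tilde v$ are bounded. Our choice of rotation gives
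\begin{equation}\label{gauge}
I-\tilde V_j'V_j^0/T=\tfrac12\A_t\tilde b_{t,j}\tilde b_{t,j}'=O(\nu^2).
\end{equation}
So the point $U_j=U_j^0$, $V_j=V_j^0+\tilde V_j(I-\tilde V_j'V_j^0/T)$ satisfies the equality constraints and lies strictly inside the norm constraints. Its fitted coefficients are within $C\nu^2$ of $\Theta^0$ in $|\cdot|_1$. As $\rho_\tau$ is Lipschitz, $Q(\Theta^0+\Delta)\le Q(\Theta^0)+C\nu^2$.

The array $\Delta$ is bounded and $\Delta_j$ has rank at most $3K_j$. Thus $\cQ(\Delta)\le C\nu^2+C\kappa|\Delta|_2$, and Lemma \ref{L1} gives $|\Delta|_2\le C\nu$. The equality constraints imply $\dot U_j=(\Theta_j^0+\Delta_j)\tilde V_j/T$, so $|a|_2\le C\nu$. Then \eqref{Delta} gives $|b|_2\le C\nu$. They also imply that $\A_t\tilde v_{t,j}b_{t,j}'$ equals the left side of \eqref{gauge}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{second}
\Gamma(\theta)+|\Delta-\cT\theta|_1+|\dot\Theta-\Theta^0-\cT\theta|_1\le C\nu^2 .
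\end{equation}

\noindent\textbf{Step 2: First order conditions.} By the Karush--Kuhn--Tucker theorem, there are $\psi_{it}\in\partial\rho_\tau(\epsilon_{it}-X_{it}'\Delta_{it})$ and matrices $\Lambda_j$ such that $g=(g^u,g^v)=\tilde\cT^*(X\psi)$ satisfies
\[
g_i^u=0\ \text{ if }\|\dot u_i\|<M_1,\qquad g_{t,j}^v=\Lambda_j\tilde v_{t,j}\ \text{ if }\|\dot v_t\|<M_1 .
\]
The remaining indices have $\|a_i\|\ge2$ or $\|b_t\|\ge2$, so they form a fraction at most $C\nu^2$. As $g$ is bounded, $|g^u|_1\le C\nu^2$. Next, $\A_tg_{t,j}^v\tilde v_{t,j}'=\A_i\tilde u_{i,j}g_{i,j}^{u\prime}$, since both sides equal $\A X_{j,it}\psi_{it}\tilde u_{i,j}\tilde v_{t,j}'$. This yields $\Lambda_j(I+O(\nu^2))=O(\nu^2)$. Therefore
\begin{equation}\label{foc}
|\tilde\cT^*(X\psi)|_1\le C\nu^2 .
\end{equation}

\noindent\textbf{Step 3: Linearization.} Write $X_{it}\psi_{it}=\zeta_{it}-m_{it}(\Delta_{it})-W_{it}$. The operator norm bound on $\zeta$ gives $|\tilde\cT^*\zeta-DL|_1\le C\kappa\nu$. The expansion of $m_{it}$, the Cauchy--Schwarz inequality and \eqref{second} give $|\tilde\cT^*m(\Delta)-H\theta|_1\le C\nu^2$. The mean absolute value of a coordinate of $\tilde\cT^*W$ has the form $\A x_iy_tW_{j,it}$ with $x$ and $y$ bounded, one of them being a vector of signs. Lemma \ref{L2} and \eqref{foc} therefore give
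\[
|H(\theta-L)|_1\le C\big\{\nu^2+R_L+\eta(|\theta|_1+n^{-1/2})+\eta^{-6K-1}\Omega(\eta)\big\}.
\]
By Lemma \ref{L3} and \eqref{second}, $|\theta-L|_1$ obeys the same bound. Use $|\theta|_1\le|\theta-L|_1+|L|_1$ and, for $\eta\le c$, move $C\eta|\theta-L|_1$ to the left side. This proves the claim for $(\dot u,\dot v)$, and \eqref{second} transfers it to $\dot\Theta$.

\subsubsection*{Proof of Statements (ii) and (iii)}

We have $2\kappa\le\nu\le c$ w.p.a.1. Assumption \ref{A2}(ii) gives $\E|L|_1\le Cn^{-1/2}$. It also gives $\E R_L\le C(NT)^{-1/2}\le C\nu^2$, because each inner average in $R_L$ is an average of all $NT$ scores with bounded nonrandom weights. By \eqref{omega},
\[
\E\,\Omega(\eta)\le C\eta^{-p-1}\gamma_n^2n^{(1-\beta)/2}=C\eta^{-p-1}\varrho_nn^{-1/2}.
\]
Taking $\eta=\varrho_n^{1/(6K+p+3)}$ proves (ii).

For (iii), let $d_{it}=\E\min(1,\sqrt n\|\dot\Theta_{it}-\Theta_{it}^0-\cL_{it}\|)$. By (ii) and concavity, $\bar d=\A d_{it}\to0$. The cells with $d_{it}>\bar d^{1/2}$ form a fraction at most $\bar d^{1/2}$. Remove them. \hfill$\blacksquare$

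\subsection{Proof of Theorem \ref{T3}}

By Proposition \ref{P1}(i), Assumption \ref{A2} holds with $\gamma_n^2=Cn^{-1+1/k}$ for every large $k$. By Theorem \ref{T2}(ii), we can fix $\delta\in(0,\beta/20]$ such that $|\dot v-v^0-L^v|_1\le n^{-1/2-4\delta}$ w.p.a.1. Put $\bar s=n^{-1/2+\delta}$. Lemma \ref{L4}(iii), \eqref{omega} and Markov's inequality show that, w.p.a.1,
\begin{equation}\label{event}
|L|_\infty\le\bar s,\qquad \omega(s)^2\le n^{-1+\delta}s^\beta\quad\text{for all }s\in\D\text{ with }s\ge n^{-1/2}.
\end{equation}

Call row $i$ \emph{regular} if $\|\A_tL_t^v\zeta_{it}'\|\le n^{-3/4}$ and the inequality \eqref{row} of Lemma \ref{L5} holds for this $i$, for all $(a,h)$ there, and for the following weights: $w=1$, and the positive and negative parts of the coordinates of $\sV_t'X_{it}$. Define regular columns symmetrically. By Lemmas \ref{L4}(i) and \ref{L5}, all rows and columns are regular w.p.a.1. We use one sequence $\lambda_0=o(n^{-1/2})$ in all instances of \eqref{row}, chosen so that $\lambda_0\ge n^{-1/2-\delta}$.

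Call an array $r$ \emph{$(\lambda,\mu)$-small} if, for every $s\ge\lambda$, the fraction of indices with $\|r\|>s$ is at most $\mu/s$. By Markov's inequality, $\dot v-v^0-L^v$ is $(\lambda_0,n^{-1/2-4\delta})$-small. Apply Lemma \ref{L6} alternately to rows and columns. After $l$ half-rounds the remainder is $(C^l\lambda_0,n^{-1/2-4\delta-l\beta/4})$-small. The fraction of indices at which it exceeds $C^l\lambda_0$ is then at most $n^{-3\delta-l\beta/4}$. For $l\ge4/\beta$ and large $n$ this is less than $1/(N\vee T)$, so there is no such index. The estimates $\hat u$ and $\hat v$ correspond to $l=2M_2-1$ and $l=2M_2$, which proves their expansions. Multiplying the two gives $|\hat\Theta-\Theta^0-\cL|_\infty\le C(\lambda_0+\bar s^2)$ w.p.a.1. This proves (i).

The variable $\sqrt n\cL_{j,it}$ is a sum of $O(n)$ centered functions of single cells, each of size $O(n^{-1/2})$. By \eqref{cum}, its cumulant of order $l$ is $O(n^{1-l/2})$. The method of moments and (i) give (ii). \hfill$\blacksquare$

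\subsection{Proof of Proposition \ref{P2}}

By the preceding proof, $\hat u-u^0$, $\hat v-v^0$ and $\hat\epsilon-\epsilon$ are uniformly at most $C\bar s$ w.p.a.1. By Markov's inequality, $O_p(n\bar s)$ cells in row $i$ and column $t$ have $|\epsilon_x|$ within $C\bar s$ of $0$ or $h$. Only these cells can have a misclassified indicator.

With the true errors, factors and loadings, the estimators of $\Phi_i$ and $\Psi_t$ have bias $O(h)$ and, by \eqref{cum}, standard deviation $O(n^{-1/2}/h)$. Inserting estimates adds $O_p(\bar s/h)$. Hence $\max_x\|\hat c_x-c_x\|=O_p(n^{-5/4+\delta})$, while $\|c_x\|\le C/n$. The sum defining $\hat\Xi_{j,it}$ has $O(n^{9/8})$ terms. Replacing $(\hat c,\hat\zeta)$ by $(c,\zeta)$ therefore changes $n\hat\Xi_{j,it}$ by $O_p(n^{-1/8+\delta})=o_p(1)$. The resulting sum has mean $\Xi_{j,it}+o(1/n)$. Its variance is $O(n^{-4+9/8})$, by \eqref{cum} with $l=2$ and $l=4$. \hfill$\blacksquare$

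\subsection{Proof of Theorem \ref{T4}}

Let $\chi(z)=(1-|z-1|)_+$, and let $\xi,\xi_1,\xi_2$ be independent standard normal variables. For $|\sigma|\le1$ and $n\ge16$, put
\[
F_\sigma(y)=F(y)+\tfrac12n^{-1/2}\sigma\chi(\sqrt n\,y).
\]
This is a distribution function with $F_\sigma(0)=1/2$, and its density is at most twice that of $F$.

\subsubsection*{Proof of Statement (i)}

Let $\sigma_1,\dots,\sigma_n$ be i.i.d.\ uniform on $\{-1,1\}$. Given them, let the $\epsilon_{it}$ be independent with law $F_{\sigma_i}$. The marginals are $F$ and the signs are i.i.d., so Assumption \ref{A2}(ii) holds.

For $g$ as in Assumption \ref{A2}(i), $|\E[g_{it}|\sigma]-\E g_{it}|^2\le\min(s^2,1/n)\le n^{-1+\beta/2}s^\beta$. Apply Proposition \ref{P1}(i) conditionally on $\sigma$ to $g_{it}-\E[g_{it}|\sigma]$, with $1/k\le\beta/2$. Together these give Assumption \ref{A2}(i) with $\gamma_n^2=Cn^{-1+\beta/2}$.

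Thus \eqref{second} and \eqref{foc} hold w.p.a.1, and Theorem \ref{T2}(i) with fixed $\eta$ gives $|\theta|_1=O_p(n^{-1/2})$. Now apply Lemma \ref{L2} under the conditional law given $\sigma$. Under that law the cells are independent, so $\Omega(\eta)=o_p(n^{-1/2})$ for fixed $\eta$, and $m_{it}(z)=\frac12z+\frac12n^{-1/2}\sigma_i\chi(\sqrt nz)+O(z^2)$. Average the row components in \eqref{foc} with weights $\sigma_i$, replace $\tilde v_t$ by one at cost $O(\nu^2)$, and let $\eta\to0$. We get
\[
\sqrt n\,\A\sigma_i(2\zeta_{it}-\Delta_{it})-\A\chi(\sqrt n\Delta_{it})=o_p(1).
\]
If the expansion held, \eqref{second} would allow us to replace $\Delta_{it}$ here by $L_i^u+L_t^v$. The first term would become $-\sqrt n(\A_i\sigma_i)(\A_tL_t^v)=o_p(1)$. The second average is bounded, and its mean would tend to $\E\chi(\xi_1+\xi_2)>0$. This is a contradiction.

\subsubsection*{Proof of Statement (ii)}

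\textbf{Step 1: Construction.} Let rows $2,\dots,n$ have i.i.d.\ entries with law $F$, and put $x_t=n^{-1/2}\sum_{i\ge2}\mathrm{sgn}\,\epsilon_{it}$. Let $P_n$ be the monic orthogonal polynomial of degree $k$ for the law of $x_t$ weighted by $(1-x^2)_+$. By the central limit theorem, $P_n$ exists for large $n$ and its coefficients converge. Put $\varphi_n(x)=c(1-x^2)_+P_n(x)$, with $c$ so small that $|\varphi_n|\le1/2$. Then $\varphi_n$ converges uniformly to a continuous $\varphi\not\equiv0$, and $\E\varphi_n(x_t)x_t^l=0$ for $l<k$.

Given the other rows, let the $\epsilon_{1t}$ be independent with laws $F_{\varphi_n(x_t)}$. The columns are i.i.d., and all signs are i.i.d. Fix $l<k$. The average of all products of $l$ distinct signs from rows $2,\dots,n$ of column $t$ is a polynomial of degree $l$ in $x_t$. By symmetry, $\varphi_n(x_t)$ is orthogonal to each such product. So $\varphi_n(x_t)$ has conditional mean zero given any $k-1$ of these errors, and $\epsilon_{1t}$ has conditional law $F$. The array is therefore $k$-wise independent.

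\smallskip\noindent\textbf{Step 2: The factors obey the oracle expansion.} Redrawing the magnitudes $|\epsilon_{1t}|$ independently produces an i.i.d.\ panel with the same $L$. Row 1 of a matrix $G$ in Assumption \ref{A2}(i) has expected squared $|\cdot|_{op}$ norm at most $s/n$. Hence Assumption \ref{A2} holds with $\beta=9/10$ and $\gamma_n^2=Cn^{-1+1/k'}$ for every large $k'$. The initial bound in the proof of Theorem \ref{T3} and \eqref{event} follow. Rows $i\ge2$ are regular exactly when they are regular in the i.i.d.\ panel, and column averages differ between the panels by $O(1/n)$. After doubling $\lambda_0$, all columns and all rows $i\ge2$ are regular w.p.a.1.

Apply Lemma \ref{L6}, adding $C/n$ to $\mu$ after each row step to account for row 1. After four half-rounds $\mu\le Cn^{-1-\beta/4}$, so $\mu/\lambda_0\le\lambda_0$. From then on the last sentence of the lemma applies at every step, because row 1 is only a fraction $1/n\le\lambda_0$ of the rows. From the third round on, the factor estimates satisfy $v_t=1+(x_t+o_p(1))/\sqrt n$ uniformly in $t$.

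\smallskip\noindent\textbf{Step 3: The first row.} For such $v$ and fixed $z$, consider the monotone score
\[
S_n(z)=2\sqrt n\,\A_tv_t\big(\tfrac12-\one\{Y_{1t}\le(1+z/\sqrt n)v_t\}\big).
\]
The event in the indicator is $\sqrt n\epsilon_{1t}\le z+x_t+o_p(1)$, uniformly in $t$. The columns are i.i.d., so Chebyshev's inequality gives, for each fixed $z$,
\[
2\sqrt n\,\A_t\big(\one\{\sqrt n\epsilon_{1t}\le z+x_t\}-\one\{\epsilon_{1t}\le0\}\big)\overset{p}{\to}z+\Upsilon(z),\qquad \Upsilon(z)=\E\varphi(\xi)\chi(z+\xi).
\]
Monotonicity and continuity absorb the uniform $o_p(1)$. The weight $v_t$ can be replaced by one at cost $o_p(1)$. Indeed, $\A_tx_t\zeta_{1t}=o_p(1)$, $|x|_2=O_p(1)$, and only a fraction $o_p(1)$ of the indicators differ from $\one\{\epsilon_{1t}\le0\}$. Thus $S_n(z)=\sqrt nL_1^u-z-\Upsilon(z)+o_p(1)$.

The function $\Upsilon$ has Lipschitz constant at most $1/2$, so $z+\Upsilon(z)$ has a continuous increasing inverse $\mathsf h$. Monotonicity of $S_n$ gives $\sqrt n(\hat u_1-1)=\mathsf h(\sqrt nL_1^u)+o_p(1)$, and hence
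\[
\sqrt n(\hat\Theta_{11}-1)\rightsquigarrow\mathsf h(\xi_1)+\xi_2 .
\]
Suppose this limit were normal. By Cram\'er's decomposition theorem $\mathsf h(\xi_1)$ would be normal, so $\mathsf h$ would be affine. Since $\Upsilon$ vanishes at infinity, this forces $\Upsilon\equiv0$. But $\Upsilon$ is the convolution of a nonzero integrable function with $\chi$, whose Fourier transform has only isolated zeros. So $\Upsilon\not\equiv0$. \hfill$\blacksquare$

\section{Some Technical Lemmas}

\subsection{Lemma for the Proof of Theorem \ref{T1}}

\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold, and let $B,r\ge1$. There are $c,C$, depending on $B$ but not on $r$, such that $\cQ(\Delta)\ge c|\Delta|_2^2/r$ whenever $|\Delta|_\infty\le B$, $|\Delta|_*^2\le r|\Delta|_2^2$ and $|\Delta|_2\ge Cr^{3/2}\kappa$.
\end{lemma}

\begin{proof}
The singular value decomposition gives $\Delta_{j,it}=\langle p_{ij},q_{tj}\rangle$ with $\A_i\|p_{ij}\|^2=\A_t\|q_{tj}\|^2=|\Delta_j|_*$. Let $\bar p_i$ and $\bar q_t$ be $(\sum_j\|p_{ij}\|^2)^{1/2}$ and $(\sum_j\|q_{tj}\|^2)^{1/2}$, rounded up to $\D\cup\{0\}$. Put $R_{it}=\bar p_i\bar q_t$. Then
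\[
\sum_j|\Delta_{j,it}|\le R_{it},\qquad |R|_2=|\bar p|_2|\bar q|_2\le4|\Delta|_*\le4\sqrt r|\Delta|_2 .
\]
Retain the cells with $|\Delta|_2/2\le R_{it}\le8B\sqrt r$. The cells below this range carry at most $|\Delta|_2^2/4$ of $|\Delta|_2^2$. By Markov's inequality, so do the cells above it.

By the identity of \citet{Kn}, $\cQ(\Delta)$ is the average of the nonnegative terms
\[
h_{it}=\int_0^y\big(\one\{\epsilon_{it}\le x\}-\one\{\epsilon_{it}\le0\}\big)dx,\qquad y=X_{it}'\Delta_{it}.
\]
Choose $\eta\in\D\cap(c_1/(2r),c_1/r]$ for a small constant $c_1$. In a retained cell put $R=R_{it}$, $s=\eta R$, $I^+=\one\{0<\epsilon_{it}\le s\}$ and $I^-=\one\{-s<\epsilon_{it}\le0\}$. For large $C$ we have $n^{-1/2}\le s\le8Bc_1\le1$. Since $|y|\le R$, the positive and negative parts of $y$ satisfy $y_\pm\ge(y^2/R\pm y)/2$. Therefore
\[
h_{it}\ge I^+(y_+-s)+I^-(y_--s)\ge\tfrac12(I^++I^-)(y^2/R-2s)+\tfrac12(I^+-I^-)y .
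\]

The right side is a quadratic polynomial in $\Delta_{it}$. Replace its coefficients by their expectations at fixed $s$. As $\E[I^\pm|X_{it}]=f_{it}(0|X_{it})s+O(s^2)$, the result is at least $c\eta\|\Delta_{it}\|^2-C\eta^2R^2$. For small $c_1$, the retained cells then contribute at least $c\eta|\Delta|_2^2/4$ to the average.

It remains to bound the cost of the replacement. For each value $R$, it is a bounded linear combination of averages of the entries of the matrices $G^{jk}(\pm\eta Re_0)$, multiplied by $\one\{R_{it}=R\}$ and by one of
\[
\bar p_i\bar q_t,\qquad \Delta_{j,it},\qquad \Delta_{j,it}\Delta_{k,it}/R_{it}=\langle p_{ij}\otimes p_{ik}/\bar p_i,\ q_{tj}\otimes q_{tk}/\bar q_t\rangle .
\]
Each of these three is an inner product of a vector of norm at most $\bar p_i$ with one of norm at most $\bar q_t$. The indicator $\one\{\bar p_i=R/\bar q_t\}$ is an inner product of two unit coordinate vectors. Taking tensor products and using \eqref{dual}, the cost at level $R$ is at most $C\omega(\eta R)|\Delta|_*$. The sum over levels is at most $C\kappa\sqrt r|\Delta|_2$. Hence $\cQ(\Delta)\ge c|\Delta|_2^2/r-C\kappa\sqrt r|\Delta|_2$, which proves the lemma.
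\end{proof}

\subsection{Lemmas for the Proof of Theorem \ref{T2}}

\begin{lemma}\label{L2}
Suppose that $|X_{j,it}|\le1$ and that the conditional densities are bounded. Let $\Delta$ have the form \eqref{Delta} with $\tilde u$ and $\tilde v$ bounded. Let $\psi_{it}\in\partial\rho_\tau(\epsilon_{it}-X_{it}'\Delta_{it})$ and $W_{it}=\zeta_{it}-X_{it}\psi_{it}-m_{it}(\Delta_{it})$. Then, for $\eta\le c$ and $|x|_\infty,|y|_\infty\le1$,
\[
|\A x_iy_tW_{j,it}|\le C\eta\big(|a|_1+|b|_1+|\tilde a|_2^2+|\tilde b|_2^2+n^{-1/2}\big)+C\eta^{-6K-1}\Omega(\eta).
\]
\end{lemma}

\begin{proof}
Let $s_i$ be $n^{-1/2}+C_1(\|a_i\|+\|\tilde a_i\|^2)$ rounded up to $\D$, and define $s_t'$ from $(b_t,\tilde b_t)$ in the same way. The rectangles
\[
\{i:s_i=s\}\times\{t:s_t'\le s\},\qquad \{i:s_i<s\}\times\{t:s_t'=s\},\qquad s\in\D,
\]
partition the panel. For large $C_1$, $\|\Delta_{it}\|\le s/2$ on a rectangle of level $s$. On such a rectangle, group the rows by rounding the bounded vector $(a_i/s,\tilde u_i,\tilde a_i/\sqrt s)$ to precision $\eta$. Group the columns by rounding $(b_t/s,\tilde v_t,\tilde b_t/\sqrt s)$. This gives at most $(C/\eta)^{6K}$ blocks.

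On each block, $\Delta_{it}$ is within $C\eta s$ of a single point $z\in\eta s\mathbb Z^{p+1}$. Put $z^\pm=z\pm C_2\eta se_0$, with an integer $C_2$ so large that $X_{it}'z^-<X_{it}'\Delta_{it}<X_{it}'z^+$. For $\eta\le c$, the three points belong to the grid of $\omega(s;\eta)$. Both $\tau-\psi_{it}$ and $\one\{\epsilon_{it}\le X_{it}'z\}$ lie between $\one\{\epsilon_{it}\le X_{it}'z^-\}$ and $\one\{\epsilon_{it}\le X_{it}'z^+\}$. As the densities are bounded,
\[
|W_{j,it}-G_{it}^{j0}(z)|\le G_{it}^{00}(z^+)-G_{it}^{00}(z^-)+C\eta s .
\]
By \eqref{dual}, a block containing a fraction $\pi$ of the cells contributes at most $3\omega(s;\eta)\sqrt\pi+C\eta s\pi$. By the Cauchy--Schwarz inequality, a rectangle containing a fraction $\Pi$ contributes at most
\[
C\eta^{-3K}\omega(s;\eta)\sqrt\Pi+C\eta s\Pi\le C\eta s\Pi+C\eta^{-6K-1}\omega(s;\eta)^2/s .
\]
Sum over the rectangles and use $\sum s\Pi\le\A_is_i+\A_ts_t'$.
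\end{proof}

\begin{lemma}\label{L3}
Under Assumptions \ref{A1} and \ref{A3}, $|\theta|_1\le C\{|H\theta|_1+\Gamma(\theta)\}$ for every $\theta$.
\end{lemma}

\begin{proof}
First, $|q|_2\le C\{|\cT q|_2+\Gamma(q)\}$ for every $q=(a,b)$. Indeed, $(\cT q)_j=A_jV_j^{0\prime}+U_j^0B_j'$, where $A_j$ and $B_j$ have rows $a_{i,j}'$ and $b_{t,j}'$. Multiplying by $V_j^0/T$ bounds $A_j$. Then $U_j^0B_j'$ is bounded, and Assumption \ref{A3} bounds $B_j$.

Now let $g=H\theta$ and $q=\theta-D^{-1}g$, so that $Hq=-(H-D)D^{-1}g$. The operator $H-D$ averages with bounded weights, so $|Hq|_\infty\le C|g|_1$. Thus
\[
c|\cT q|_2^2\le\A(\cT q)_{it}'J_{it}(\cT q)_{it}\le|q|_1|Hq|_\infty\le C|q|_2|g|_1 .
\]
Also $\Gamma(q)\le\Gamma(\theta)+C|g|_1$. The first paragraph now gives $|q|_2\le C\{|g|_1+\Gamma(\theta)\}$. Finally, $|\theta|_1\le|q|_2+C|g|_1$.
\end{proof}

\subsection{Lemmas for the Proof of Theorem \ref{T3}}

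The following lemmas also hold with rows and columns exchanged. Write $\bar L_t=\sqrt nL_t^v$.

\begin{lemma}\label{L4}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, and let $q\ge1$ and $d\ge0$ be integers.
\begin{itemize}
\item[(i)] If $G$ and $s$ are as in Assumption \ref{A2}(i) and $P$ is a monomial of degree $d$, then $\E|\A_tG_{it}P(\bar L_t)|^{2q}\le C_{q,d}(s^\beta/n)^q$ for every $i$.
\item[(ii)] For bounded nonrandom $c_t$, $\E|\A_tc_t'\bar L_t|^{2q}\le C_qn^{-q}$.
\item[(iii)] $\limsup_n\max_t\E\|\bar L_t\|^{2q}\le(Cq)^q$.
\end{itemize}
\end{lemma}

\begin{proof}
Each coordinate of $\bar L_t$ is $n^{-1/2}$ times a sum of bounded centered functions of the cells of column $t$. By \eqref{cum}, its cumulant of order $l$ is $O(n^{1-l/2})$, and that of $\sqrt n\A_tc_t'\bar L_t$ is $O(n^{2-l})$. Expressing moments through cumulants gives (ii) and (iii).

For (i), expand the $2q$-th power of $\sum_tG_{it}P(\bar L_t)$. Each term is $n^{-qd}$ times a product of $2q$ factors $G_{it_1},\dots,G_{it_{2q}}$ and $2qd$ score factors, each located in one of the columns $t_1,\dots,t_{2q}$. Expand into cumulants and fix a partition without singletons. Suppose that it has $b_1$ blocks containing a $G$ factor, of which $b_0$ contain exactly one, and $b_2$ other blocks. Each of the $b_0$ blocks uses a score factor. Hence $b_1\le q+b_0/2$ and $b_2\le qd-b_0/2$.

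Hold $t_1,\dots,t_{2q}$ fixed and sum out the $b_2$ blocks. The first cell of each lies in a given column, so each contributes $O(n)$ by \eqref{cum}. Then sum out the other blocks, keeping only the constraint that one $G$ factor in each lies in row $i$. Each contributes $O(ns^\beta)$. As $ns^\beta\ge1\ge s$, the total is at most
\[
Cn^{-qd}\,n^{qd-b_0/2}(ns^\beta)^{q+b_0/2}\le C(ns^\beta)^q .
\]
Divide by $T^{2q}$.
\end{proof}

\begin{lemma}\label{L5}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold. Let $w_{it}\in[0,C]$ be given functions of $X_{it}$, and write $y_{it}=X_{it}'\sV_ta+h$ for $(a,h)\in\R^K\times\R$. There is a nonrandom $\lambda_0=o(n^{-1/2})$ such that, w.p.a.1, for all $i$ and all $\|a\|+|h|\le1$,
\begin{multline}\label{row}
\Big|\A_tw_{it}\big(\one\{\epsilon_{it}\le y_{it}+X_{it}'\sU_iL_t^v\}-\one\{\epsilon_{it}\le0\}\big)
-\A_t\E w_{it}\big(\one\{\epsilon_{it}\le y_{it}\}-\one\{\epsilon_{it}\le0\}\big)\Big|\\
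\le\lambda_0+n^{-1/8}(\|a\|+|h|).
\end{multline}
\end{lemma}

\begin{proof}
The first average is monotone in the thresholds and the second is Lipschitz in $(a,h)$. It is therefore enough to treat a bounded grid of mesh $1/n$. There are polynomially many pairs of a row and a grid point. By Markov's inequality with large $q$, the averages in Lemma \ref{L4}(i) and (ii) are at most $n^{\beta/16}(s^\beta/n)^{1/2}$ and $n^{\beta/16-1/2}$, simultaneously for all these pairs, w.p.a.1. All bounds below are uniform in this sense.

First omit $X_{it}'\sU_iL_t^v$, and use Lemma \ref{L4}(i) with $d=0$. If $\|a\|+|h|\le n^{-1/4}$, the deviation is $O(n^{-1/2-\beta/16})$. Otherwise it is $O(n^{-7/16})$, which is less than $n^{-1/8}(\|a\|+|h|)$. It remains to show that
\begin{equation}\label{shift}
\sqrt n\,\A_tw_{it}\big(\one\{z_t+x_t\ge0\}-\one\{z_t\ge0\}\big)=o_p(1),\qquad z_t=\sqrt n(y_{it}-\epsilon_{it}),\quad x_t=X_{it}'\sU_i\bar L_t .
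\end{equation}

Let $\ell(z)=(1+z^2)^{-1}$, so that $\ell(z+x)\le2(1+x^2)\ell(z)$. Let $\mathsf k$ be a Schwartz probability density whose Fourier transform has compact support. Fourier inversion and four integrations by parts give $|\mathsf k^{(l)}|\le C^{l+1}\ell^2$. For $\eta\in(0,1)$ put
\[
\phi_0(z)=\int_{-\infty}^{z/\eta}\mathsf k,\qquad \phi_1(z)=C_1(\mathsf k*\ell)(z/\eta).
\]
For large $C_1$ we have $|\phi_0(z)-\one\{z\ge0\}|\le\phi_1(z)$ and $\int\phi_1\le C\eta$. Both functions satisfy $|\phi^{(l)}|\le A^l\ell$ for all $l\ge1$, where $A$ depends on $\eta$. A bounded integrable function of $z_t$ has mean absolute value $O(n^{-1/2})$, so Lemma \ref{L4}(i) applies to it with $s=O(n^{-1/2})$. In particular, $\sqrt n\A_t\phi_1(z_t)\le C\eta+o_p(1)$. Since $\eta$ is arbitrary, \eqref{shift} follows if
\[
\sqrt n\,\A_tw_{it}\{\phi(z_t+x_t)-\phi(z_t)\}=o_p(1)\qquad\text{for }\phi\in\{\phi_0,\phi_1\}.
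\]

Take the Taylor expansion in $x_t$ through order $d-1$, with $d$ even. The term of order $l$ is a finite sum of expressions $\sqrt n\A_tw_{it}^*\phi^{(l)}(z_t)P(\bar L_t)$, where $P$ is a monomial of degree $l$ and $w_{it}^*$ is a bounded function of $X_{it}$. By Lemma \ref{L4}(i), we may replace $w_{it}^*\phi^{(l)}(z_t)$ by its mean at cost $O(n^{-\beta/8})$. A change of variables and Assumption \ref{A1}(ii) give, uniformly,
\[
\sqrt n\,\E w_{it}^*\phi^{(l)}(z_t)=\E\big[w_{it}^*f_{it}(y_{it}|X_{it})\big]\int\phi^{(l)}+o(1).
\]
The $o(1)$ part is negligible because $\A_t\|\bar L_t\|^l=O_p(1)$. For $l\ge2$ the integral is zero. For $l=1$ the leading part is negligible by Lemma \ref{L4}(ii).

The Taylor remainder is at most $(CA)^d(d!)^{-1}\sqrt n\A_t\ell(z_t)(1+\|\bar L_t\|^{d+2})$. The last factor is a polynomial, so we may again replace $\ell(z_t)$ by its mean. Up to $o_p(1)$, this leaves
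\[
(CA)^d(d!)^{-1}\A_t\big(1+\|\bar L_t\|^{d+2}\big),
\]
which does not depend on the row or the grid point. By Lemma \ref{L4}(iii), the limit superior of its mean is at most $2(CA)^d(Cd)^{d/2+1}/d!$. This tends to zero as $d\to\infty$.
\end{proof}

\begin{lemma}\label{L6}
Let Assumptions \ref{A1} and \ref{A3} and \eqref{event} hold, use the definitions in the proof of Theorem \ref{T3}, and let $n$ be large. Let $v_t=v_t^0+L_t^v+r_t$ satisfy $\|v_t\|\le M_1$. Suppose that $r$ is $(\lambda,\mu)$-small, with $\lambda_0\le\lambda\le n^{-1/2}$ and $\mu\le n^{-1/2-4\delta}$. Write the row-wise estimates based on $v$ as $u_i^0+L_i^u+r_i^+$. Then the array $r_i^+\one\{i\text{ is regular}\}$ is $(C\lambda,n^{-\beta/4}\mu)$-small. If the fraction of $t$ with $\|r_t\|>\lambda$ is at most $\lambda$, then $\|r_i^+\|\le C\lambda$ for every regular $i$.
\end{lemma}

\begin{proof}
Call $t$ bad if $\|r_t\|>\lambda$. Fix $\sigma\in[C_1\lambda,c_1]$, with $C_1$ large and $c_1$ small. Let $s_t$ be $C_2(\bar s+\sigma+\|r_t\|)$ rounded up to $\D$, and put
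\[
B_i=\A_t\one\{t\text{ is bad}\}\one\{-s_t<\epsilon_{it}\le s_t\}.
\]
We shall use that $\bar s^2$, $n^{-1/8}\bar s$ and $n^{-3/4}$ are at most $\lambda$, and that $|r|_1\le\lambda+C\mu\log n\le2\lambda$.

\smallskip\noindent\textbf{Step 1: A regular row with $B_i\le c_1\sigma$ has $\|r_i^+\|\le\sigma$.} Let $\|d\|=\sigma$ and $a=L_i^u+d$. At $u=u_i^0+a$ the residual is $\epsilon_{it}-y_t$, where
\[
y_t=y_t^0+O(\|r_t\|+\bar s\|a\|),\qquad y_t^0=X_{it}'(\sV_ta+\sU_iL_t^v).
\]
For large $C_2$, $|y_t|$ and $|y_t^0|$ are less than $s_t$. If $t$ is not bad, $|y_t-y_t^0|\le h:=C(\lambda+\bar s\sigma)$. Apply \eqref{row} with $w=1$, first at $(a,\pm h)$ and then at $(0,\pm C(\bar s+\sigma))$. We get
\begin{align*}
\A_t|\one\{\epsilon_{it}\le y_t\}-\one\{\epsilon_{it}\le y_t^0\}|&\le C\lambda+o(\sigma)+B_i,\\
\A_t|\one\{\epsilon_{it}\le y_t^0\}-\one\{\epsilon_{it}\le0\}|&\le C(\bar s+\sigma).
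\end{align*}
Let $S$ have blocks $\A_tX_{j,it}v_{t,j}(\tau-\one\{\epsilon_{it}\le y_t\})$, so that $-S$ is a subgradient of the row objective at $u$. Split $v_t$ into its three parts. The part $r_t$ contributes $O(\lambda)$. By regularity and the two displayed bounds, $L_t^v$ contributes $O(\lambda+B_i)+o(\sigma)$. By the first bound and \eqref{row} at $(a,0)$, $v_t^0$ contributes $\Phi_iL_i^u-\A_t\sV_t'm_{it}(\sV_ta)+O(\lambda+B_i)+o(\sigma)$. Altogether,
\[
S=-\Phi_id+O(\lambda+B_i+\sigma^2)+o(\sigma).
\]
For large $C_1$ and small $c_1$, $d'S<0$ for every $d$ of length $\sigma$. The sphere of radius $\sigma$ about $u_i^0+L_i^u$ is feasible, and by convexity the objective increases strictly along each ray beyond it. So $\|r_i^+\|\le\sigma$. As $B_i$ is at most the fraction of bad $t$, the choice $\sigma=C_1\lambda$ with $c_1C_1\ge1$ proves the last sentence of the lemma.

\smallskip\noindent\textbf{Step 2: Few rows have $B_i>c_1\sigma$.} Let $\pi_s$ be the fraction of $t$ that are bad and have $s_t=s$. There are $O(\log n)$ levels $s$, all at least $n^{-1/2}$. Always $\pi_s\le\mu/\lambda$. If $s>4C_2(\bar s+\sigma)$, then $s_t=s$ forces $\|r_t\|>s/(4C_2)$, so $\pi_s\le4C_2\mu/s$. In both cases,
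\[
s\pi_s\le C\mu(\bar s+\sigma)/\lambda\le Cn^{1/2+3\delta}\mu\sigma .
\]
Since $\one\{-s<\epsilon_{it}\le s\}\le G_{it}^{00}(se_0)-G_{it}^{00}(-se_0)+Cs$, we have $B_i\le C\sum_ss\pi_s+B_i^*$ for an array $B^*$ with $|B^*|_2\le2\sum_s\omega(s)\sqrt{\pi_s}$. The first term is $O(n^{-\delta}\sigma\log n)=o(\sigma)$. By \eqref{event},
\[
\omega(s)^2\pi_s\le n^{-1+\delta}\,n^{(1-\beta)/2}\,s\pi_s\le Cn^{-\beta/2+4\delta}\mu\sigma .
\]
By Chebyshev's inequality and $\delta\le\beta/20$, the fraction of rows with $B_i>c_1\sigma$ is at most $C(\log n)^2n^{-3\beta/10}\mu/\sigma=o(n^{-\beta/4})\mu/\sigma$. With Step 1, this gives the required tail bound for $\sigma\in[C_1\lambda,c_1]$. Since $r^+$ is bounded, the bound at $\sigma=c_1$ covers all larger $\sigma$.
\end{proof}

\end{document}
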